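# Point Identification of the Always-Respondent Effect in Two-Period Difference-in-differences with Stratum-Specific Effects and I.I.D. Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment changes who answers a follow-up survey, the respondents in each group of a difference-in-differences (DID) design are a mixture of two principal strata. Parallel trends within strata then only bounds the effect on treated always-respondents (ATT-AR). I show that the error structure of a two-way fixed effects model can point identify it from two periods. Suppose the outcome change in each stratum is a stratum-specific constant plus noise whose characteristic function is nonnegative and vanishes on no interval. Nonnegativity holds whenever a unit's two shocks are i.i.d., whatever their unit-specific distribution. If always-respondents have parallel trends and form a majority of the respondents in each group, ATT-AR is identified. No instrument, monotonicity, parallel trends in missingness, or parametric distribution is needed. The proof rests on a new identifiability theorem for mixtures of two different unknown distributions.

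If effects also vary arbitrarily by up to $\eta$ around their stratum means, monotonicity and a known majority share confine ATT-AR to two intervals of length $2\eta$, however large the noise. For $\eta=0$, I give a root-$n$ estimator when the stratum means differ and the characteristic functions are positive. When these functions decay like $|\omega|^{-\beta}$ with $\beta\ge 3/2$, and under bounds on moments and stratum shares, the minimax error is of exact order $\eta+n^{-1/(2\beta-1)}$.

## 1 Introduction

Many DID studies measure their outcome with a survey, and the treatment may affect who answers it. Shin (2024) analyzes this problem through principal stratification (Frangakis and Rubin 2002). Respondents in each group mix always-respondents with units that respond only under the treatment status they received. Shin adapts the trimming bounds of Zhang and Rubin (2003) and Lee (2009) to ATT-AR and leaves its nonparametric identification for future work. Rathnayake et al. (2024) independently derive these bounds, prove that they are sharp, and extend them to other strata and designs. Viviens (2025) gives a changes-in-changes version. Trimming allows all variation in the outcome change to reflect differences between strata, so the bounds stay wide even when the variation is only transitory noise.

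Existing routes to point identification require one of the following:

- a substitution or shadow variable satisfying an exclusion restriction (Ding et al. 2011; Wang, Zhou and Richardson 2017; Li and Mu 2026);
- equal outcome distributions across strata given covariates (Ding and Lu 2017);
- a map from baseline to follow-up outcomes that is common to all response groups (Ghanem et al. 2022);
- a parametric mixture (Zhang, Rubin and Mealli 2009).

In this paper, I ask whether the panel itself can separate the strata. The difference of two i.i.d. shocks has a nonnegative characteristic function. Such noise can dampen the expectation of a sinusoid, but cannot reverse its sign. I show that any two competing pairs of stratum means are separated by the signs of some sinusoid, so they cannot generate the same data.

This gives three results, all under parallel trends for always-respondents and noise of this kind. First, if the systematic outcome change is constant within strata and always-respondents are the majority of respondents, ATT-AR is identified (Theorems 1 and 2). Effects, trends and noise distributions may differ freely between strata, and treatment selection may depend on the stratum. Second, under monotonicity and a known share of always-respondents, the size of the identified set is controlled by heterogeneity within strata alone (Theorem 3). Third, I give a root-$n$ estimator for distinct stratum means and, for polynomially decaying characteristic functions, the minimax rate when the means may be arbitrarily close (Theorems 4 and 5). These results add a restriction on outcomes, so they do not contradict the sharpness of the trimming bounds.

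The closest mathematical results concern mixtures of symmetric distributions. Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007), and Butucea and Vandekerkhove (2014) require the components to have the same shape. Hohmann and Holzmann (2013) allow different shapes when one is known, under tail conditions on the characteristic functions. In Theorem 1 the shapes are unknown and unrelated, and the locations are unrestricted.

I borrow several ideas. Characteristic functions of differenced panel errors appear in Horowitz and Markatou (1996). Delaigle and Hall (2016) exploit the fact that one common noise distribution with a nonnegative characteristic function leaves the phase unchanged. That invariance fails here, because each stratum has its own noise. Feller et al. (2016) document the difficulty of estimation when principal strata have similar means, which motivates the minimax analysis.

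## 2 Limits of the Standard Approach

### 2.1 Motivating Example

Consider an aid program evaluated with two waves of a household consumption survey. Some households take part in the second wave regardless of aid. Some take part only if their village receives it, and others only if it does not. These groups may differ in their trends, their gains from aid, and the volatility of their consumption. A comparison of complete cases confounds the effect of aid with this change in composition.

### 2.2 Setup and Notation

I follow the notation of Shin (2024). Units are i.i.d., $D_i\in\{0,1\}$ is the treatment group, and $Y_{it}$ is the outcome in period $t=1,2$. Consistency and no anticipation hold, and potential outcomes are integrable. The population consists of units with $Y_{i1}$ observed. The outcome $Y_{i2}$ is observed when $R_i=R_i(D_i)$ equals one. The principal stratum is $S_i=(R_i(1),R_i(0))$, and the estimand is

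$$\text{ATT-AR}=\mathbb E[Y_{i2}(1)-Y_{i2}(0)\mid D_i=1,\ S_i=(1,1)].$$

Call a respondent *marginal* if $S_i\neq(1,1)$. Marginal respondents are if-treated-respondents in the treated group and if-control-respondents in the control group. Let $Z_i=Y_{i2}-Y_{i1}$ and define

$$
\begin{aligned}
q_d&=\Pr(S_i=(1,1)\mid D_i=d,R_i=1)>0,\\
a_d&=\mathbb E[Z_i\mid D_i=d,\ S_i=(1,1)],\\
b_d&=\mathbb E[Z_i\mid D_i=d,\ R_i=1,\ S_i\ne(1,1)],
\end{aligned}
$$

with $b_d=a_d$ if $q_d=1$. The complete case mean is

$$\bar z_d=\mathbb E[Z_i\mid D_i=d,R_i=1]=q_da_d+(1-q_d)b_d. \tag{2.1}$$

**Assumption 1** (Parallel trends for always-respondents). *$\mathbb E[Y_{i2}(0)-Y_{i1}\mid D_i=d,S_i=(1,1)]$ is the same for $d=0,1$.*

Under Assumption 1, $\text{ATT-AR}=a_1-a_0$. *Monotonicity* means $R_i(1)\ge R_i(0)$. It implies $q_0=1$ and hence $a_0=\bar z_0$. Together with parallel trends of missingness, it also identifies $q_1$ (Shin 2024, Proposition 3).

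### 2.3 Identification Challenges

Given $q_1$, the trimming bounds place $a_1$ between the means of the lowest and the highest fraction $q_1$ of treated respondents. Their width is proportional to the scale of $Z_i$. One might hope to narrow them by assuming exchangeable shocks, which makes the noise in $Z_i$ symmetric. This need not help.

**Remark 1** (Symmetry is not enough). Let $Z_i$ be uniform on $[0,1]$ among treated respondents. The always-respondents could be those in $[0,q_1]$ or those in $[1-q_1,1]$. In both cases each stratum is symmetric about its mean, and the two cases attain the two trimming bounds.

## 3 The Proposed Methodology

### 3.1 Panel Structure within Principal Strata

**Assumption 2** (Differenced shocks). *There is a latent type $U_i$, which includes $(D_i,S_i)$, such that for respondents $Z_i=m(U_i)+e_i$, with both terms integrable and*

$$H(\omega\mid U_i)\equiv\mathbb E[\exp(\mathrm i\omega e_i)\mid U_i]\ge0\quad\text{for all }\omega\in\mathbb R.$$

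*Let $H_{A,d}$ and $H_{B,d}$ be the averages of $H(\cdot\mid U_i)$ over the always-respondents and the marginal respondents of group $d$, with $H_{B,d}=H_{A,d}$ if $q_d=1$. Neither vanishes identically on any interval.*

Since $e_i$ is conditionally symmetric, $m(U_i)=\mathbb E[Z_i\mid U_i]$ is the systematic part of the change.

**Assumption 3** (Heterogeneity within strata is at most $\eta$). *In group $d$, $|m(U_i)-a_d|\le\eta$ for always-respondents and $|m(U_i)-b_d|\le\eta$ for marginal respondents.*

**Example 1** (Two-way fixed effects). Let

$$Y_{it}=\alpha_i+\lambda_t(S_i)+\tau_iD_i\mathbf 1\{t=2\}+\varepsilon_{it}.$$

Suppose $U_i$ includes $(\alpha_i,\tau_i,D_i,S_i)$, and $\varepsilon_{i1},\varepsilon_{i2}$ are i.i.d. given $U_i$. Their distribution may be skewed and may depend on $U_i$ in any way. Then Assumption 1 holds, and

$$H(\omega\mid U_i)=\big|\mathbb E[\exp(\mathrm i\omega\varepsilon_{i1})\mid U_i]\big|^2\ge0.$$

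The last part of Assumption 2 holds if a positive fraction of each stratum has shocks with a finite exponential moment, because their characteristic functions have isolated zeros. Here $\eta$ bounds the deviation of $\tau_i$ from its stratum mean among the treated.

**Example 2** (Unbounded effect heterogeneity). Add to $\tau_i$ a term that is conditionally independent of the shocks and is a centered scale mixture of normals, such as a Laplace, logistic or Student variable with finite mean. Its distribution may depend on $U_i$. This term can be absorbed into $e_i$, so it does not count toward $\eta$. Conditionally Gaussian shocks with any covariance matrix are also allowed.

**Example 3** (Stable self-censoring). Suppose treatment affects whether a unit takes part in the second wave, through its time-invariant characteristics. A participant answers in period $t$ when $(\varepsilon_{it},v_{it})$ lies in a unit-specific set that depends on neither period nor treatment. If these pairs are i.i.d. given the unit's characteristics, the shocks of a unit that answers twice are i.i.d. draws from one truncated distribution. Thus $H\ge0$ still holds, although response depends on the missing outcome.

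The assumptions generally fail if treatment shifts a response threshold on the second-period shock itself. They can be refuted. For instance, under monotonicity and $\eta=0$, the characteristic function of $Z_i-\bar z_0$ among control respondents must be nonnegative.

### 3.2 Identification of ATT for Always-Respondents

Assumption 2 gives, for every frequency $\omega$ and phase $\theta$,

$$\mathbb E[\sin(\omega Z_i-\theta)\mid U_i]=\sin(\omega\, m(U_i)-\theta)\,H(\omega\mid U_i). \tag{3.1}$$

If a sinusoid is positive at one pair of stratum means and negative at another, its observed expectation therefore rules out one of the pairs. The next lemma shows that a suitable sinusoid always exists.

**Lemma 1** (Separating sinusoid). *Let $P,P'\subset\mathbb R$ each have one or two elements, and let $x_0\in P\setminus P'$. For every $\omega$ in some nonempty open set, there is a $\theta$ such that $s(x)=\sin(\omega x-\theta)$ satisfies*

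$$s(x_0)>0,\qquad s\ge0\text{ on }P,\qquad s\le0\text{ on }P'.$$

*Proof.* See Appendix A.1.

Let $\mathcal N$ be the set of distributions whose characteristic function is nonnegative and vanishes identically on no interval.

**Theorem 1** (Identification of a mixture with two unknown shapes). *Let $Z$ have distribution $F=\sum_{x\in P}w_xN_x(\cdot-x)$, where $P$ has one or two elements, the weights $w_x$ are positive, and each $N_x\in\mathcal N$. Then $F$ has no other representation of this form. If $P=\{a,b\}$ with $a\ne b$, the characteristic function $H_a$ of $N_a$ satisfies*

$$w_aH_a(\omega)\,\sin\{\omega(b-a)\}=\mathbb E\sin\{\omega(b-Z)\}. \tag{3.2}$$

*Proof.* See Appendix A.2.

The theorem requires no moments, no densities, and no relation between the two shapes. It remains to decide which component contains the always-respondents.

**Theorem 2** (Identification of ATT-AR). *Under Assumptions 1–3 with $\eta=0$, the set $\{a_d,b_d\}$ is identified for $d=0,1$, so at most four values of ATT-AR are compatible with the data. ATT-AR is point identified in either of the following cases.*

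1. *Always-respondents are the majority: $q_d>1/2$ for $d=0,1$. Then $a_d$ is the element of $\{a_d,b_d\}$ nearest to $\bar z_d$. If $a_d\ne b_d$, the share $q_d=(b_d-\bar z_d)/(b_d-a_d)$ is also identified.*
2. *Monotonicity holds, and $q_1$ is known and differs from $1/2$.*

*Proof.* See Appendix A.3.

The first case replaces monotonicity and parallel trends of missingness with an inequality. By the Fréchet bound, it holds whenever both potential response rates exceed $2/3$ in each group.

One may worry that marginal respondents have especially heterogeneous effects. Their effects can be left unrestricted if the noise in the two strata is comparable.

**Proposition 1** (Unrestricted effects for marginal respondents). *Suppose Assumption 2 holds, $m(U_i)=a_d$ for the always-respondents of group $d$, and $q_dH_{A,d}(\omega)>(1-q_d)H_{B,d}(\omega)$ for all $\omega$. Then $a_d$ is the only number $c$ such that*

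$$\mathbb E[\cos\{\omega(Z_i-c)\}\mid D_i=d,R_i=1]>0\quad\text{for all }\omega.$$

*Proof.* See Appendix A.4.

The condition holds, for example, when $q_d>1/2$ and $H_{A,d}=H_{B,d}>0$. The argument is Lagrange's dominant-term argument for the mean motion of a sum of rotating vectors.

**Remark 2** (Two strata is the limit). Theorem 1 fails with three components. The mixture of unit normals with means $(-1,0,1)$ and weights $(1/4,1/2,1/4)$ has characteristic function $\cos^2(\omega/2)e^{-\omega^2/2}$, so it is also a single member of $\mathcal N$. With a binary treatment, each respondent group contains at most two strata.

### 3.3 Partial Identification with Heterogeneous Effects within Strata

The strict inequalities behind Theorem 1 survive perturbation. This yields an explicit result for $\eta>0$, in which effects may be skewed and related to the noise distribution in any way.

**Theorem 3** (Partial identification of ATT-AR). *Suppose Assumptions 1–3 and monotonicity hold, and $q_1\in(0,1)$ is known. The identified set for ATT-AR is contained in the union of two intervals, one on each side of the complete case estimand $\bar z_1-\bar z_0$, each of length at most*

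$$2\eta\,\max\{1,(1-q_1)/q_1\}.$$

*If the sign of $b_1-a_1$ is known, one interval suffices.*

*Proof.* See Appendix B.

For $q_1\ge1/2$ the length is at most $2\eta$. Unlike the width of the trimming bounds, it depends neither on the size of the noise nor on the distance between the strata.

### 3.4 Estimation

**Distinct stratum means.** Fix a group and drop the index $d$. Let $Z_1,\dots,Z_n$ be its observed changes, with mean $\bar Z$ and empirical characteristic function $\varphi_n$. Suppose $|a|,|b|\le\Lambda$ for a known $\Lambda$. The estimator has three steps.

1. Obtain a pilot pair by minimizing, over $-\Lambda\le x\le y\le\Lambda$,
$$Q_n(x,y)=\int\operatorname{dist}\Big(\varphi_n(\omega),\{Ae^{\mathrm i\omega x}+Be^{\mathrm i\omega y}:0\le A,B\le1\}\Big)e^{-|\omega|}\,d\omega.$$
2. Take the solution $x<y$ nearest to the pilot of the equations below, keeping the pilot if there is no such solution:
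$$\frac1n\sum_{i=1}^n\sin\frac{k\pi(Z_i-x)}{y-x}=0,\qquad k=1,2. \tag{3.3}$$
3. Let $\hat a$ be the coordinate nearest to $\bar Z$.

Write $\omega_k=k\pi/(b-a)$, $A_k=qH_A(\omega_k)$ and $B_k=(1-q)H_B(\omega_k)$.

**Theorem 4** (Asymptotic normality). *Suppose Assumptions 2 and 3 hold with $\eta=0$, $1/2<q<1$, $a\neq b$, and $H_A,H_B$ are positive at $\omega_1$ and $\omega_2$. Then*

$$\sqrt n(\hat a-a)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1)\ \rightsquigarrow\ N\big(0,\mathbb E\psi(Z_i)^2\big),$$

*where*

$$\psi(z)=\frac{B_2\sin\{\omega_1(z-a)\}/\omega_1+B_1\sin\{\omega_2(z-a)\}/\omega_2}{A_1B_2+A_2B_1}.$$

*Proof.* See Appendix C.1.

No smoothing is required, and the usual sandwich formula for (3.3) estimates the variance. If both groups meet these conditions, $\hat a_1-\hat a_0$ is asymptotically normal. Under monotonicity and a finite variance, the control sample mean can replace $\hat a_0$.

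**Arbitrarily close stratum means.** The variance in Theorem 4 can diverge as $b-a\to0$. The bias of complete case analysis vanishes in the same limit. The next result determines the best accuracy that can be guaranteed across all cases.

Fix $\beta\ge3/2$ and $0<\kappa\le1/4$, and let $\rho(\omega)=(1+|\omega|)^{-\beta}$. Let $\mathcal P_\eta$ be the set of models that satisfy Assumptions 1–3 and, for $d=0,1$,

$$
\begin{gathered}
\Pr(D_i=d,R_i=1)\ge\kappa,\qquad q_d\in[\tfrac12+\kappa,\,1-\kappa]\cup\{1\},\qquad |a_d|,|b_d|\le\Lambda,\\
\mathbb E[Z_i^2\mid D_i=d,R_i=1]\le\Lambda,\qquad \Lambda^{-1}\rho\le H_{A,d},H_{B,d}\le\Lambda\rho .
\end{gathered}
$$

**Theorem 5** (Minimax rate). *Let $\Lambda$ exceed a constant depending only on $\beta$. There are $c,C>0$, depending only on $(\beta,\kappa,\Lambda)$, such that for every $\eta\in[0,1]$ and every sample of $n\ge1$ units,*

$$c\big(\eta+n^{-1/(2\beta-1)}\big)\le\inf_{\hat\tau}\ \sup_{\mathcal P_\eta}\ \mathbb E|\hat\tau-\text{ATT-AR}|\le C\big(\eta+n^{-1/(2\beta-1)}\big).$$

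*The upper bound is attained by an estimator that uses $(\beta,\kappa,\Lambda)$ but not $\eta$ or $q_d$. The lower bound holds even if monotonicity and $q_1=3/4$ are known.*

*Proof.* See Appendices C.2–C.4.

Exponential shocks have $\beta=2$, for which the sampling term is $n^{-1/3}$. Laplace shocks have $\beta=4$, for which it is $n^{-1/7}$. Gaussian shocks with a fixed variance are covered by Theorems 1–4 but not by Theorem 5.

## 4 Numerical Illustration

Consider Example 1 with monotonicity, $\eta=0$, $q_1=3/4$, and unit exponential shocks, so that $H_A=H_B=(1+\omega^2)^{-1}$. Even when the strata have equal means, the trimming bounds have width $2(1+\log2)/3\approx1.13$.

Table 1 evaluates the formula in Theorem 4, using $\mathbb E\cos\{\omega_k(Z_i-a)\}=A_k+(-1)^kB_k$. The entries are analytic calculations. The estimator does not use the form of the shocks or the fact that both strata share it.

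| $b_1-a_1$ | Complete case bias | $\mathbb E\psi^2$ | Asymptotic standard error of $\hat a_1$ |
|:-:|:-:|:-:|:-:|
| $\pi$ | 0.79 | 2.46 | 0.031 |
| $\pi/2$ | 0.39 | 5.67 | 0.048 |
| $\pi/4$ | 0.20 | 18.96 | 0.087 |

**Table 1:** Bias of complete case analysis and precision of the proposed estimator with 2,500 treated respondents.

In this example, the estimator is most precise where complete case analysis is most biased.

## 5 Concluding Remarks

The mixing of principal strata among respondents need not prevent point identification in a DID design. With i.i.d. shocks and stratum-specific effects, two periods determine the means of both strata under a mild condition on the characteristic functions. A majority condition then singles out the always-respondents. Heterogeneity between strata is therefore no obstacle to identification, while heterogeneity within strata has a cost of order $\eta$ under the conditions of Theorems 3 and 5.

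The approach requires an outcome for which additive shifts are meaningful, which excludes most binary survey items. It does not identify effects for never-respondents, and hence does not identify the overall ATT. The estimator behind Theorem 5 is designed for the proof, and a practical version that adapts to $\beta$ would be useful. Whether Theorem 1 extends from stratum-specific shifts to stratum-specific monotone transformations is left open.

## A Proofs of Section 3.2

### A.1 Proof of Lemma 1

**Part 1: the sets share a point.** Translate the shared point to zero. Then $P=\{0,x_0\}$ and, after adding a point if necessary, $P'=\{0,x'\}$ with $x'\notin P$.

The product $\sin(\omega x_0)\sin(\omega x')$ is negative on a nonempty open set of $\omega$. This is clear if $x'=-x_0$. Otherwise $|x_0|\ne|x'|$, and at $\omega=\pi/\max(|x_0|,|x'|)$ one factor changes sign while the other is nonzero. On that open set, take $s(x)=\pm\sin(\omega x)$ with the sign that makes $s(x_0)>0$.

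**Part 2: the sets are disjoint.** Add points so that each set has two elements and the sets remain disjoint. It suffices to find one sinusoid that is strictly positive on one set and strictly negative on the other. Its sign can be reversed, and the inequalities persist at nearby frequencies. This goal is unchanged by exchanging the sets or applying an invertible affine map to the line. There are three orderings.

*Separated.* If a point $z$ lies strictly between the two sets, use $\sin\{\omega(x-z)\}$ with small $\omega>0$.

*Nested.* Let the sets be $\{a,b\}$ and $\{a',b'\}$ with $a<a'<b'<b$. Put $z=(a+a')/2$ and $h=(b+b')/2-z$. The function $\sin\{\pi(x-z)/h\}$ is positive at $a',b'\in(z,z+h)$. It is negative at $a\in(z-h,z)$ and at $b\in(z+h,z+2h)$.

*Interlaced.* Map the longer pair to $\{0,1\}$ and reflect if necessary. The other pair is then $\{1-u,1+v\}$ with $u,v>0$ and $u+v\le1$. For $\lambda\in(1/2,1)$, define

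$$s_\lambda(x)=\sin\frac{\pi(x-1+\lambda u)}{\lambda(u+v)}.$$

Since $0<(1-\lambda)/\lambda<1$,

$$s_\lambda(1)=\sin\frac{\pi u}{u+v}>0,\quad s_\lambda(1-u)=-\sin\frac{\pi(1-\lambda)u}{\lambda(u+v)}<0,\quad s_\lambda(1+v)=-\sin\frac{\pi(1-\lambda)v}{\lambda(u+v)}<0.$$

Also $s_\lambda(0)=-\sin\{\pi N(\lambda)\}$, where $N(\lambda)=(1-\lambda u)/\{\lambda(u+v)\}$. As $\lambda$ varies, $N(\lambda)$ covers the interval

$$I=\Big(\frac{1-u}{u+v},\ \frac{2-u}{u+v}\Big),$$

whose length is $1/(u+v)\ge1$.

Suppose $\sin(\pi N)\ge0$ throughout $I$. Then $I\subset[2j,2j+1]$ for some integer $j$, so $u+v=1$ and the left endpoint of $I$ is an integer. But that endpoint then equals $v\in(0,1)$, a contradiction. Hence $s_\lambda(0)>0$ for some $\lambda$. ∎

### A.2 Proof of Theorem 1

Let $P,P'$ each have one or two elements. Suppose that for all $\omega$,

$$\sum_{x\in P}A_x(\omega)e^{\mathrm i\omega x}=\sum_{x\in P'}A'_x(\omega)e^{\mathrm i\omega x}, \tag{A.1}$$

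where all coefficients are nonnegative and each $A_x$ is positive on a dense set. I claim that $P\subset P'$.

Otherwise take $x_0\in P\setminus P'$, and choose $\omega$ in the open set of Lemma 1 with $A_{x_0}(\omega)>0$. Multiply (A.1) by $e^{-\mathrm i\theta}$ and take imaginary parts. The left side is strictly positive and the right side is nonpositive. This contradiction proves the claim.

Two representations of $F$ give (A.1) with $A_x=w_xH_x$ and $A_x'=w_x'H_x'$. Applying the claim in both directions yields $P=P'$. If $P$ has one element, the representation is then determined. If $P=\{a,b\}$, multiply the complex conjugate of the characteristic function by $e^{\mathrm i\omega b}$ and take imaginary parts to obtain (3.2). This determines $w_aH_a$ outside a discrete set, and everywhere by continuity. Its value at zero is $w_a$, so $N_a$ is determined as well. The same holds for $b$. ∎

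### A.3 Proof of Theorem 2

When $\eta=0$, the characteristic function of $Z_i$ among the respondents of group $d$ is

$$q_dH_{A,d}(\omega)e^{\mathrm i\omega a_d}+(1-q_d)H_{B,d}(\omega)e^{\mathrm i\omega b_d}.$$

If $a_d=b_d$, the two terms merge into one, because $\mathcal N$ is convex. Theorem 1 therefore identifies $\{a_d,b_d\}$ in every case.

By (2.1), $|a_d-\bar z_d|=(1-q_d)|b_d-a_d|$ and $|b_d-\bar z_d|=q_d|b_d-a_d|$. This proves the first case, and solving (2.1) gives the formula for $q_d$.

In the second case, $a_0=\bar z_0$. Exchanging $a_1$ and $b_1$ changes the right side of (2.1) by $(2q_1-1)(b_1-a_1)$. So either the two means coincide or only one labeling satisfies (2.1). ∎

### A.4 Proof of Proposition 1

By (3.1), the expectation at $c=a_d$ is at least $q_dH_{A,d}(\omega)-(1-q_d)H_{B,d}(\omega)>0$. If $c\ne a_d$, take $\omega=\pi/(c-a_d)$. Then $\cos\{\omega(Z_i-c)\}=-\cos\{\omega(Z_i-a_d)\}$, which has negative expectation. ∎

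## B Proof of Theorem 3

Consider two models that satisfy the assumptions and give the same observed distribution. In both, $a_0=\bar z_0$. Restrict attention to treated respondents and drop the index $d$.

Let the stratum means be $(a,b)$ and $(a',b')$, with gaps $g=b-a$ and $g'=b'-a'$. By (2.1),

$$a=\bar z-(1-q)g,\qquad b=\bar z+qg,$$

and likewise for the second model. The sign of the gap thus determines on which side of the complete case estimand ATT-AR lies. It suffices to bound $|a-a'|$ when the gaps are both nonnegative or both nonpositive. By reflection and relabeling, assume $0\le g'<g$.

Put $\delta=g-g'$, so that $a'-a=(1-q)\delta$ and $b-b'=q\delta$. Suppose, for a contradiction, that $\min(q,1-q)\delta>2\eta$. Let $z=(a+a')/2$ and $h=(g+g')/2\ge\delta/2$. Then $z+h=(b+b')/2$ and

$$[a'-\eta,b'+\eta]\subset(z,z+h).$$

Both $(1-q)\delta/2+\eta$ and $q\delta/2+\eta$ are less than $\delta/2\le h$. Therefore

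$$[a-\eta,a+\eta]\subset(z-h,z),\qquad[b-\eta,b+\eta]\subset(z+h,z+2h).$$

For every $\omega$ near $\pi/h$, the function $\sin\{\omega(x-z)\}$ is thus positive on the first closed interval and negative on the other two. Choose such an $\omega$ with $H_A(\omega)>0$ in the first model. By (3.1) and Assumption 3, $\mathbb E\sin\{\omega(Z_i-z)\}$ is negative in the first model and nonnegative in the second. This is impossible.

Hence $|a-a'|=(1-q)\delta\le2\eta(1-q)/\min(q,1-q)$. ∎

## C Proofs of Section 3.4

### C.1 Proof of Theorem 4

Assume $a<b$; the other case follows by reflection. Let $\varphi$ be the characteristic function of $Z_i$, and define $Q$ as $Q_n$ with $\varphi$ in place of $\varphi_n$.

**Part 1: the pilot.** We have

$$\sup|Q_n-Q|\le\int|\varphi_n-\varphi|e^{-|\omega|}d\omega=O_p(n^{-1/2}).$$

The function $Q$ is continuous on a compact set and vanishes at $(a,b)$. If $Q(x,y)=0$, its continuous integrand vanishes everywhere. Then (A.1) holds with $P=\{a,b\}$ and $P'=\{x,y\}$, so $(x,y)=(a,b)$ by the claim in Appendix A.2. The pilot is therefore consistent.

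**Part 2: the estimating equations.** Let $g_n=(g_{n1},g_{n2})$ be the left sides of (3.3) and let $g=\mathbb Eg_n$. With $\omega=k\pi/(y-x)$, equation (3.1) gives

$$g_k(x,y)=qH_A(\omega)\sin\{\omega(a-x)\}+(-1)^k(1-q)H_B(\omega)\sin\{\omega(b-y)\}.$$

Thus $g(a,b)=0$, and the Jacobian there is

$$J=-\begin{pmatrix}\omega_1A_1&-\omega_1B_1\\ \omega_2A_2&\omega_2B_2\end{pmatrix},\qquad\det J=\omega_1\omega_2(A_1B_2+A_2B_1)>0.$$

Near $(a,b)$, the derivatives of the summands in (3.3) are continuous and bounded by a multiple of $1+|Z_i|$. The sample Jacobian therefore converges uniformly there to the continuous Jacobian of $g$. Also $g_n(a,b)=O_p(n^{-1/2})$, since the summands are bounded.

It follows that, with probability tending to one, $p\mapsto p-J^{-1}g_n(p)$ maps a small fixed closed ball around $(a,b)$ into itself with Lipschitz constant at most $1/2$. So (3.3) has exactly one solution in that ball, and it lies within $O_p(n^{-1/2})$ of $(a,b)$. By Part 1, this is the solution selected, with probability tending to one.

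A first-order expansion shows that the solution equals $(a,b)-J^{-1}g_n(a,b)+o_p(n^{-1/2})$. Its first coordinate has influence function $\psi$. Since $q>1/2$ and $\bar Z\to\bar z$, the last step selects this coordinate with probability tending to one. ∎

### C.2 A Quantitative Separation Lemma

From here on, $c$ and $C$ denote positive constants that depend only on $(\beta,\kappa,\Lambda)$ and may change between lines. For a pair $p=(x,y)$, define the compact convex set

$$K_p(\omega)=\{Ae^{\mathrm i\omega x}+Be^{\mathrm i\omega y}:A,B\in[\kappa/\Lambda,\Lambda]\}.$$

For another pair $p'=(x',y')$, let $d_H(p,p')$ be the Hausdorff distance between $\{x,y\}$ and $\{x',y'\}$. Put $G(\omega)=\operatorname{dist}(K_p(\omega),K_{p'}(\omega))$.

**Lemma 2.** *There are $L,c>0$, depending only on $(\kappa,\Lambda)$, such that whenever $\delta=d_H(p,p')>0$,*

$$\int_0^{L/\delta}G(\omega)^2d\omega\ge c/\delta.$$

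*Proof.* By symmetry and translation, assume $x=0$ and $|x'|,|y'|\ge\delta$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\vartheta\in\mathbb T^3$, let $\Gamma(\vartheta)$ be the distance between the sets

$$\{A+Be^{\mathrm i\vartheta_1}\}\quad\text{and}\quad\{A'e^{\mathrm i\vartheta_2}+B'e^{\mathrm i\vartheta_3}\},$$

with all coefficients ranging over $[\kappa/\Lambda,\Lambda]$. Then $\Gamma$ is continuous and $G(\omega)=\Gamma(\omega y,\omega x',\omega y')$.

I first show that if $\vartheta_2$ and $\vartheta_3$ are irrational multiples of $\pi$, then $\Gamma(k\vartheta)>0$ for some integer $k\ge1$. The closure $\mathcal G$ of $\{k\vartheta:k\ge1\}$ is a closed subgroup of $\mathbb T^3$ whose second and third coordinate projections are onto. Its identity component is a subtorus of finite index, so it has the same property. The Lie algebra of this subtorus is a linear subspace of $\mathbb R^3$ contained in neither $\{v_2=0\}$ nor $\{v_3=0\}$. It therefore contains a vector $v$ with $v_2v_3\ne0$.

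Apply Lemma 1 with $P=\{0,v_1\}$, $P'=\{v_2,v_3\}$ and $x_0=0$. It gives $\omega_0$ and $\theta$ such that, at the point $\omega_0v$, the functional $\operatorname{Im}(e^{-\mathrm i\theta}\,\cdot)$ is positive on the first set and nonpositive on the second. Both sets are compact, so $\Gamma(\omega_0v)>0$. Since $\omega_0v\in\mathcal G$, continuity gives the required $k$.

Now fix a compact set $E\subset\mathbb T$ of irrational multiples of $\pi$ with normalized measure at least $7/8$. The open sets $\{\vartheta:\Gamma(k\vartheta)>0\}$ cover $\mathbb T\times E\times E$. By compactness, there are $k_0$ and $c_0>0$ such that $\sum_{k\le k_0}\Gamma(k\vartheta)^2\ge c_0$ on that set.

As $\omega$ runs over $[0,2\pi/\delta]$, the phase $\omega x'$ winds around $\mathbb T$ at constant speed at least once. The fraction of these $\omega$ with $\omega x'\notin E$ is therefore at most $2/8$. The same holds for $y'$. Thus $\sum_{k\le k_0}G(k\omega)^2\ge c_0$ on at least half of the interval. Integrating,

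$$\frac{c_0\pi}{\delta}\le\sum_{k\le k_0}\int_0^{2\pi/\delta}G(k\omega)^2d\omega\le k_0\int_0^{2\pi k_0/\delta}G(\omega)^2d\omega.$$

Take $L=2\pi k_0$. ∎

### C.3 Proof of the Upper Bound in Theorem 5

I construct an estimator of each $a_d$ with values in $[-\Lambda,\Lambda]$, equal to zero if the group has no respondents. A group has fewer than $\kappa n/2$ respondents with probability at most $e^{-\kappa n/8}$. It therefore suffices to prove the bound for one group with $n$ i.i.d. respondents. If $q=1$, split them at random into artificial strata with shares $3/4$ and $1/4$. So we may assume $q\in[1/2+\kappa,1-\kappa]$.

Let $r=n^{-1/(2\beta-1)}$, and consider pairs with coordinates in the grid $r\mathbb Z\cap[-\Lambda,\Lambda]$. Choose a grid pair $p^*=(x^*,y^*)$ with $|x^*-a|,|y^*-b|\le r$. Since $\varphi(\omega)=\mathbb E[e^{\mathrm i\omega m(U_i)}H(\omega\mid U_i)]$ and $H\ge0$,

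$$\big|\varphi(\omega)-qH_A(\omega)e^{\mathrm i\omega x^*}-(1-q)H_B(\omega)e^{\mathrm i\omega y^*}\big|\le|\omega|(\eta+r)\Lambda\rho(\omega).$$

Consequently,

$$\operatorname{dist}\big(\varphi(\omega)/\rho(\omega),K_{p^*}(\omega)\big)\le\Lambda|\omega|(\eta+r). \tag{C.1}$$

Also $|\varphi|\le\Lambda\rho$ is integrable, so $Z_i$ has a density bounded by $C$.

**Part 1: pairwise tests.** Take grid pairs $p,p'$ with $\delta=d_H(p,p')>0$. Let $v(\omega)$ be the element of smallest modulus in the convex set $K_p(\omega)-K_{p'}(\omega)$. It is continuous in $\omega$, and $|v|=G\le4\Lambda$. Write $\langle v,z\rangle=\operatorname{Re}(\bar vz)$ and put

$$\gamma(\omega)=\tfrac12\Big\{\min_{z\in K_p(\omega)}\langle v,z\rangle+\max_{z\in K_{p'}(\omega)}\langle v,z\rangle\Big\}.$$

The projection inequality gives $\langle v,z-z'\rangle\ge G^2$ for $z\in K_p$ and $z'\in K_{p'}$. Hence $\langle v,z\rangle-\gamma\ge G^2/2$ on $K_p$. Define

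$$T(p,p')=\int_0^{L/\delta}\Big\{\frac{\langle v(\omega),\varphi_n(\omega)\rangle}{\rho(\omega)}-\gamma(\omega)\Big\}d\omega,$$

so that $T(p',p)=-T(p,p')$.

Take $p=p^*$. By Lemma 2 and (C.1),

$$\mathbb E\,T(p^*,p')\ge c/\delta-C(\eta+r)/\delta^2.$$

For a large enough constant $M$, this is at least $c/(2\delta)$ whenever $\delta\ge M(\eta+r)$.

Apart from a nonrandom term, $T$ is the sample mean of

$$W(Z_i)=\operatorname{Re}\int_0^{L/\delta}\overline{v(\omega)}\,e^{\mathrm i\omega Z_i}\rho(\omega)^{-1}d\omega.$$

Because $\delta\le2\Lambda$, we have $\rho^{-1}\le C\delta^{-\beta}$ on the range of integration. Thus $|W|\le C\delta^{-\beta-1}$. Plancherel's theorem and the density bound give $\mathbb EW^2\le C\delta^{-2\beta-1}$. By Bernstein's inequality, for $\delta\ge M(\eta+r)$,

$$\Pr\{T(p^*,p')\le0\}\le\exp\Big\{-\frac{cn\delta^{-2}}{\delta^{-2\beta-1}+\delta^{-\beta-2}}\Big\}\le\exp\{-c(\delta/r)^{2\beta-1}\}. \tag{C.2}$$

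**Part 2: selecting a pair.** Following Birgé (2006), let $\mathcal D(p)$ be the largest $d_H(p,p')$ over grid pairs with $T(p,p')\le0$, or zero if there is none. Let $\hat p$ minimize $\mathcal D$.

If $d_H(\hat p,p^*)>0$, one of $T(\hat p,p^*)$ and $T(p^*,\hat p)$ is nonpositive. Therefore

$$d_H(\hat p,p^*)\le\max\{\mathcal D(\hat p),\mathcal D(p^*)\}=\mathcal D(p^*).$$

At most $(4j+2)^2$ grid pairs lie at distance $jr$ from $p^*$. By (C.2),

$$\mathbb E\,\mathcal D(p^*)\le M(\eta+r)+\sum_{j\ge1}jr(4j+2)^2e^{-cj^{2\beta-1}}\le C(\eta+r).$$

**Part 3: labeling.** Let $\hat a$ be the coordinate of $\hat p$ nearest to $\bar Z$, and put

$$\epsilon=\max\{d_H(\hat p,(a,b)),\ |\bar Z-\bar z|\}.$$

Since $\beta\ge3/2$ implies $n^{-1/2}\le r$, we have $\mathbb E\epsilon\le C(\eta+r)$.

Either $|\hat a-a|\le\epsilon$ or $|\hat a-b|\le\epsilon$. In the second case, let $\tilde a$ be a coordinate of $\hat p$ within $\epsilon$ of $a$. Then

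$$|b-\bar z|\le|\hat a-\bar Z|+2\epsilon\le|\tilde a-\bar Z|+2\epsilon\le|a-\bar z|+4\epsilon.$$

By (2.1), $|b-\bar z|-|a-\bar z|=(2q-1)|b-a|\ge2\kappa|b-a|$. Hence $|b-a|\le2\epsilon/\kappa$. In both cases, $|\hat a-a|\le(1+2/\kappa)\epsilon$. The estimator $\hat a_1-\hat a_0$ therefore attains the upper bound. ∎

### C.4 Proof of the Lower Bound in Theorem 5

Let $h$ be the equal mixture of the density $(2/\pi)(1+x^2)^{-2}$ and the density of the difference of two independent $\mathrm{Gamma}(\beta/2,1)$ variables. Its characteristic function is

$$H(\omega)=\tfrac12(1+|\omega|)e^{-|\omega|}+\tfrac12(1+\omega^2)^{-\beta/2},$$

which lies between two positive multiples of $\rho$.

The second density is continuous, because its characteristic function is integrable. It is a normal scale mixture, so it is nonincreasing in $|x|$. Since it has all moments, it is $o(x^{-4})$. Thus $(1+x^2)^2h(x)$ is continuous, is at least $1/\pi$, and tends to $1/\pi$ as $|x|\to\infty$. Consequently,

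$$\sup_x\frac{h(x-y)}{h(x)}\le C(1+y^2)^2,\qquad\lim_{y\to0}\ \sup_x\Big|\frac{h(x-y)}{h(x)}-1\Big|=0. \tag{C.3}$$

In every model below, $\Pr(D_i=1)=1/2$ and $Y_{i1}=0$. Each group has a share $q=3/4$ of always-respondents and a share $w=1/4$ of if-treated-respondents. The outcome $Y_{i2}(0)$ has density $h$ in every group and stratum. So Assumption 1 and monotonicity hold, and $\text{ATT-AR}=a_1$. Only the treated outcomes vary between models.

**Part 1: the term $\eta$.** Among treated units, let $m(U_i)=\pm\eta/2$ with equal probability, and let $e_i$ be independent of $U_i$ with density $h$.

If the stratum is independent of $m(U_i)$, then $a_1=0$. If instead the if-treated-respondents are a random half of the units with $m(U_i)=\eta/2$, then $a_1=-\eta/6$. For large $\Lambda$ both models belong to $\mathcal P_\eta$, and they give the same observed distribution. The minimax risk is therefore at least $\eta/12$.

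**Part 2: the sampling term.** In the first model, both treated strata have density $h$, so $a_1=0$.

For the second model, define on $|u|\le1$

$$\ell_A(u)=\frac{\sin(qu)}{q\sin u},\qquad\ell_B(u)=\frac{\sin(wu)}{w\sin u},$$

with value one at zero. Extend both to smooth even functions with values in $[1,2]$ that equal one for $|u|\ge2$. Because $q+w=1$, the function

$$\mu(u)=q\,\ell_A(u)e^{-\mathrm iwu}+w\,\ell_B(u)e^{\mathrm iqu}-1$$

vanishes on $[-1,1]$. It and its first two derivatives are bounded.

For $j\in\{A,B\}$, let $k_j$ be the real even Schwartz function with Fourier transform $\ell_j-1$. Then $\int k_j=0$. For $0<\delta\le1$, put

$$h_j(x)=h(x)+\int\{h(x-\delta y)-h(x)\}k_j(y)\,dy.$$

By (C.3) and dominated convergence, $\sup_x|h_j/h-1|\to0$ as $\delta\to0$. For small $\delta$, $h_j$ is therefore a density bounded by $2h$. Its characteristic function $H(\omega)\ell_j(\delta\omega)$ lies between $H$ and $2H$.

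Give treated always-respondents the density $h_A(\cdot+w\delta)$ and treated marginal respondents the density $h_B(\cdot-q\delta)$. For large $\Lambda$, this model belongs to $\mathcal P_0\subset\mathcal P_\eta$. It has $a_1=-\delta/4$.

Let $f$ be the resulting density among treated respondents. The Fourier transform of $f-h$ is $\Psi(\omega)=H(\omega)\mu(\delta\omega)$. It vanishes for $|\omega|\le1/\delta$, and elsewhere $|\Psi|+|\Psi''|\le C|\omega|^{-\beta}$. By Plancherel's theorem,

$$\int\frac{(f-h)^2}{h}\le\pi\int(1+x^2)^2(f-h)^2dx=\frac12\int|\Psi-\Psi''|^2d\omega\le C\delta^{2\beta-1}.$$

Take $\delta=\delta_0n^{-1/(2\beta-1)}$. The chi-squared divergence between the two observed samples is at most $\exp(C\delta_0^{2\beta-1})-1$. For a small constant $\delta_0$, their total variation distance is thus at most $1/2$.

The two values of ATT-AR differ by $\delta/4$. By the triangle inequality, the risks of any estimator under the two models sum to at least $(\delta/4)(1-1/2)$. So one of them is at least $\delta/16$. Combining this with Part 1 proves the lower bound. ∎
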